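# Bellman-Envelope Rounding for Optimal Local Switching Cost in Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that deploys deterministic policies pays one unit of local switching cost whenever it changes the action at one state and stage. We determine how many such changes near-minimax regret requires in an unknown MDP with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. As $K\to\infty$, the answer is $(1+o(1))HS(A-1)\log_2\log_2K$. The best earlier bound known to us at this regret is $O(H^2SA\log K)$. For every fixed $\ell$, our polynomial-time algorithm has regret $\widetilde O(\sqrt{H^3SAK})$ plus a polynomial start-up term. It makes at most $HS(A-1)\log_2\log_2K+O(HSA+H^{1+1/\ell}S)$ changes. The algorithm optimizes continuous row mixtures and deploys them through single-row edits, using one visitation envelope that holds for all policies. A lower bound matches the leading constant.

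## 1 Introduction

Exploration calls for randomized behaviour at many states. A deployed system may allow only deterministic decisions and charge for each decision that is revised. Bai, Xie, Jiang and Wang [2] formalized this charge. For deterministic policies $\pi_1,\dots,\pi_K$, the *local switching cost* is

$$
N_{\rm loc}=\sum_{t=1}^{K-1}\bigl|\{(h,s):\pi_t(h,s)\ne\pi_{t+1}(h,s)\}\bigr|.
$$

They obtained $\sqrt K$ regret with $N_{\rm loc}=O(H^3SA\log K)$, proved a lower bound of $\Omega(HSA)$, and left the gap in $K$ and $H$ open. We determine the dependence on $K$, including its coefficient, and show that the exponent of $H$ can be made arbitrarily close to one.

**From sparse deployment to learning.** Peng [1] rounds a continuous policy in a known MDP to a few complete row changes. Since each edit alters visits to other rows, that work brackets visitation by Bellman envelopes valid for every policy and then rounds by exchanges. We carry the goal of few row changes to an unknown MDP. Our envelope is learned from samples, and our exchanges act on occupancies, where they lose nothing. The main difficulty is that the envelope must itself be learned with few row changes.

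### 1.1 Illustrative example

Let $H=A=2$. At the initial state, action 1 leads to $u$ and action 2 leads to $v$. The uniform mixture visits each second-stage state-action pair with probability $1/4$.

Suppose all three rows start at action 1 and switch halfway through a batch. Then action 2 at $u$ and action 1 at $v$ are never tried. If instead $u$ switches at time $1/4$, the initial state at $1/2$ and $v$ at $3/4$, the same three changes reproduce the visitation exactly. The right times depend on the transitions, which the learner does not know.

### 1.2 Related work

The table lists the bounds known to us, omitting lower-order regret terms.

| Source | Regret | Local switching cost |
|---|---|---|
| Bai et al. [2] | $\widetilde O(\sqrt{H^4SAK})$ | $O(H^3SA\log K)$ |
| Zhang, Zhou and Ji [3] | $\widetilde O(\sqrt{H^3SAK})$ | $O(H^2SA\log K)$ |
| Qiao et al. [4] | $\widetilde O(\sqrt{H^5S^2AK})$ | $O(H^2S^2A\log\log K)$ |
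| Theorem 4.3, fixed $\ell$ | $\widetilde O(\sqrt{H^3SAK})$ | $O(HSA\log\log K+H^{1+1/\ell}S)$ |

The rate $\sqrt{H^3SAK}$ is minimax up to logarithms [6, 7]. Qiao et al. count *global* switches, each of which may change all $HS$ rows. Their table entry follows from their optimal global bound $O(HSA\log\log K)$. They left open optimal regret and efficient computation at that global cost. Zhang, Jiang, Zhou and Ji [5] attain minimax regret in $O(H+\log\log K)$ batches, but deploy randomized policies. We take multiplicatively accurate truncated models from [4, 5], and the use of two exploration passes from [5]. Like those papers, we exclude adversarial initial states.

For bandits, doubly logarithmic schedules and matching lower bounds appear in [8, 9, 10]. Section 5 adapts their change-of-measure argument so that it holds at all rows on one instance.

Lemma 3.2 is a finite-horizon form of the splitting theorem of Feinberg and Rothblum [11]. The count in Lemma 3.3 is the limited-randomization argument for constrained MDPs [12]. Our rebuilding schedule follows Bentley and Saxe [13]. The logarithmic barrier is a form of inverse-gap weighting [14] and was applied to occupancies in [15].

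### 1.3 Contributions

**Sharp local cost.** Theorem 4.3 and Proposition 5.1 identify the leading term $HS(A-1)\log_2\log_2K$. Corollary 5.2 also gives the trade-off with larger regret.

**Exploration with few row changes.** Replanning every row at each stage of exploration can cost $H^2S$ changes. Proposition 3.4 learns an envelope with $O(HSA+\ell H^{1+1/\ell}S)$ changes.

**Optimal global cost.** With $\ell=1$, the algorithm combines near-minimax regret, polynomial running time and $O(HSA\log\log K)$ global switches. This answers the two questions of [4] mentioned above.

## 2 Preliminaries

The letter $C$ denotes an absolute constant that may change between occurrences. We assume $A\ge2$ and $K\ge4$, and put $D=HSA$.

### 2.1 Problem setting and assumptions

A *row* is a pair $(h,s)$ with $1\le h\le H$, and a *cell* is a triple $z=(h,s,a)$. A policy assigns a distribution over actions to every row. Only deterministic policies may be deployed.

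**Assumption 2.1 (Episodic model).** The initial distribution $\mu$ is known. Each visit to a cell $z$ returns an independent sample from an unknown law. The sample consists of a reward in $[0,1]$ with mean $r(z)$ and, if $h<H$, a next state with distribution $P(\cdot\mid z)$.

This includes the usual fixed initial state. Let $J(\pi)$ be the expected return, and let $J^*$, $V^*$ and $Q^*$ be the optimal values, with $V^*(H+1,\cdot)=0$. The regret is $\sum_{t\le K}(J^*-J(\pi_t))$. The gap of a cell is $\Delta(z)=V^*(h,s)-Q^*(z)\ge0$.

### 2.2 Occupancy identities and sample bounds

A *kernel* $M$ is a family of nonnegative transition weights with $\sum_{s'}M(s'\mid z)\le1$. The occupancy $d=d^\sigma_M$ of a policy $\sigma$ is given by $d(h,s,a)=d(h,s)\sigma(a\mid h,s)$ and the flow equations

$$
d(1,s)=\mu(s),\qquad d(h+1,s')=\sum_{s,a}d(h,s,a)M(s'\mid h,s,a).
$$

Conversely, normalizing the rows of any nonnegative flow gives a policy with that occupancy. For $c\ge1$,

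$$
M\le cM'\quad\Longrightarrow\quad d^\sigma_M\le c^Hd^\sigma_{M'}\ \text{ for every }\sigma. \tag{1}
$$

Write $MV^*(z)=\sum_{s'}M(s'\mid z)V^*(h+1,s')$. For any reward vector $r'$,

$$
J^*-\langle d^\sigma_M,r'\rangle=\langle d^\sigma_M,\Delta-\xi\rangle,
\qquad \xi=r'-r+(M-P)V^*. \tag{2}
$$

Indeed, $\Delta-\xi=V^*-MV^*-r'$, and the terms containing $V^*$ telescope. In particular, $J^*-J(\sigma)=\langle d^\sigma_P,\Delta\rangle$.

Let $v(z)$ be the variance of $V^*(h+1,s')$ under $P(\cdot\mid z)$. Every policy satisfies

$$
\langle d^\sigma_P,v\rangle\le2H^2. \tag{3}
$$

To see this, put $X_h=V^*(h,s_h)$ and $Y_h=PV^*(z_h)\in[0,X_h]$. Then

$$
\sum_h\mathbb E(X_{h+1}^2-Y_h^2)\le\sum_h\mathbb E(X_h^2-Y_h^2)\le2H\sum_h\mathbb E(X_h-X_{h+1})\le2H^2.
$$

Fix $\delta\in(0,1)$ and let $L=\lceil\ln(4D^2K/\delta)\rceil$. View the samples of each cell as drawn in advance. Write $m=m(z)$ for the number observed so far, and $c$ for the number of those with a given next state $s'$. Let $\widehat r$ and $\widetilde P=c/m$ be the empirical estimates, both zero when $m=0$.

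Our algorithm runs in at most $2H+K$ rounds, and it fixes the policies of a round before the round starts. Let $\mathcal E$ be the event that the following hold for all cells, next states and $1\le m\le K$.

- **(E1)** $|c-mp|\le\sqrt{2mpL}+L$, where $p=P(s'\mid z)$.
- **(E2)** $|\widehat r-r|\le\sqrt{L/m}$ and $|(\widetilde P-P)V^*|\le\sqrt{2vL/m}+HL/m$.
- **(E3)** In every completed round, the number of visits to $z$ is at least half its conditional mean, minus $L$.

The Bernstein, Hoeffding and Chernoff inequalities, with a union bound, give $\Pr(\mathcal E)\ge1-\delta$.

## 3 Bellman envelopes from few row changes

Each row in this section has a nonempty set of *allowed* actions, and policies use only allowed actions. Lemma 3.1 supplies an envelope, and Lemma 3.2 deploys a row mixture against it. Lemma 3.3 makes a mixture sparse. Proposition 3.4 combines the three.

### 3.1 Empirical envelopes

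Put $\theta=144H^2L$. From the samples of a cell, define

$$
M(s'\mid z)=\begin{cases}\bigl(1-\frac1{4H}\bigr)\,c/m,&c\ge\theta,\\[2pt]0,&c<\theta.\end{cases} \tag{4}
$$

**Lemma 3.1 (Transition envelope).** *Assume $\mathcal E$. If $c<\theta$, then $(m+L)p\le4\theta$. If $c\ge\theta$, then $|mp-c|\le c/(4H)$. Hence $M\le P$ everywhere, and $P\le(1+1/H)M$ on the support of $M$.*

*Proof.* Since $\sqrt{2mpL}\le mp/2+L$, (E1) gives $mp\le2c+4L$. This proves the first claim. If $c\ge\theta$, then $mp\le3c$, so

$$|mp-c|\le\sqrt{6cL}+L\le3\sqrt{cL}\le c/(4H).$$

The last claim follows from $(4H+1)/(4H-1)\le1+1/H$. ∎

### 3.2 Deployment by single-row edits

Give every row an ordered list of actions containing the support of $\sigma$ at that row. The *excess* of the lists is the sum over rows of the list length minus one. It is at most $HS(A-1)$.

**Lemma 3.2 (Sweep; compare [11]).** *Given a kernel $M$, a policy $\sigma$ and lists of excess $k$, one can compute deterministic policies $\pi^0,\dots,\pi^k$ and a probability vector $\lambda$ such that*

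$$\sum_j\lambda_jd^{\pi^j}_M=d^\sigma_M.$$

*Consecutive policies differ in one row. The policy $\pi^0$ takes the first action of every list, and $\pi^k$ takes the last.*

*Proof.* We define deterministic policies $\pi(\tau)$ for $\tau\in[0,1)$, one stage at a time. Suppose the stages before $h$ are defined and $\int_0^1d_M^{\pi(\tau)}(h,s)\,d\tau=d^\sigma_M(h,s)$ for every $s$. This holds for $h=1$. The integrand is a nonnegative step function that depends only on the earlier stages.

For each $s$, divide $[0,1)$ into consecutive, possibly empty, intervals in list order. Choose them so that the interval of action $a$ carries integral $d^\sigma_M(h,s,a)$, and use $a$ on that interval. The flow equations give the hypothesis at stage $h+1$.

There are $k$ division points in total. Apply their edits in increasing order, breaking ties consistently with the lists. The gaps between successive points, including $0$ and $1$, are the weights. ∎

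A *sweep of length $n$* is a round that deploys each $\pi^j$ for $\lceil n\lambda_j\rceil$ episodes. It takes at most $n+D$ episodes and $k$ row changes. Skipping policies of weight zero cannot increase the cost. If $M\le P$, then (1) and (E3) show that after the sweep

$$
m(z)+L\ge\tfrac n2\,d^\sigma_M(z)\quad\text{for every }z. \tag{5}
$$

Thus switching times computed from a lower envelope guarantee visits in the true MDP.

**Lemma 3.3 (Exchange rounding).** *Fix a kernel on a block of consecutive stages and a nonnegative flow entering the block. One can compute a policy on the block whose supports have excess at most $S$. It sends to each state after the block at least $1/S$ of the largest flow that any policy can send there.*

*Proof.* For each of the $S$ exit states, one Bellman solve gives a policy maximizing the flow to it. The average $x$ of these $S$ occupancies has the required exit flows.

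Call a row visited if it contains a positive cell. Suppose the number of positive cells exceeds the number of visited rows by more than $S$. Then some nonzero direction, supported on the positive cells, preserves the $S$ exit flows and the flow equation at every visited row. It also preserves the equations at unvisited rows, since no positive cell belongs to or feeds such a row.

Move along this direction or its negative until a positive cell becomes zero. After at most $D$ exchanges, the excess at the visited rows is at most $S$. Give each unvisited row one arbitrary allowed action. ∎

### 3.3 Sparse exploration

Fix an integer $\ell\ge1$, and put

$$b=\lceil H^{1/\ell}\rceil,\qquad \Lambda=22DAS^{\ell+1}\theta=O(H^3S^{\ell+2}A^2L).$$

Each application of Lemma 3.3 can lose a factor $S$ in visitation. We therefore keep at most $\ell$ blocks and rebuild long blocks rarely.

**Procedure $\mathrm{Explore}(n)$.** Start with $M=0$. For $h=1,\dots,H$, perform the following round.

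1. Write $h-1=\sum_{j<\ell}a_jb^j$ in base $b$. Partition stages $1,\dots,h-1$ into consecutive blocks of lengths $a_{\ell-1}b^{\ell-1},\dots,a_0$, omitting zero lengths.
2. Every block except the last was present in the previous round and keeps its policy. Apply Lemma 3.3 to the last block, if there is one. Its entering flow is the $M$-flow from $\mu$ through the earlier blocks.
3. Use the uniform mixture of allowed actions at stage $h$. Later rows keep a fixed allowed action. Sweep this policy with kernel $M$ and length $n$, using its supports as lists.
4. Define stage $h$ of $M$ by (4), using all samples so far, and freeze it.

The resulting Bellman envelope is $W(h,s)=\max_\pi d^\pi_M(h,s)$. It takes one Bellman solve per row.

**Proposition 3.4 (Learned envelope).** *$\mathrm{Explore}(n)$ uses at most $H(n+D)$ episodes, $O(HS(A+\ell))$ global switches and $O(HSA+\ell H^{1+1/\ell}S)$ row changes. On $\mathcal E$, every policy $\pi$ makes a transition outside the support of $M$ with probability at most $\Lambda/n$. Moreover,*

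$$
d^\pi_M(z)\le d^\pi_P(z)\le2\Lambda\,\frac{m(z)+L}{n}, \tag{6}
$$

$$
J^*-J(\pi)\le e\,\langle d^\pi_M,\Delta\rangle+H\Lambda/n. \tag{7}
$$

Appendix A gives the proof. The product of the block losses is $S^\ell$, and the rebuilt blocks have total length at most $\ell bH$.

## 4 Near-minimax learning

### 4.1 Pruning

The envelope must miss only about $K^{-1/2}$ of the probability mass. Learning it takes about $H\Lambda\sqrt K$ episodes, which is affordable only if those episodes are nearly optimal. A short first pass removes the costly actions.

Run $\mathrm{Explore}(\Lambda^5)$ with all actions allowed. Let $\widetilde Q$ be the optimal action values of $(\widetilde P,\widehat r)$, and put $\varepsilon_0=5DHS\sqrt{2L}/\Lambda^2$. Keep action $a$ at row $(h,s)$ if

$$
W(h,s)\Bigl(\max_{a'}\widetilde Q(h,s,a')-\widetilde Q(h,s,a)\Bigr)\le2\varepsilon_0. \tag{8}
$$

Every row keeps at least one action.

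**Lemma 4.1 (Pruning).** *On $\mathcal E$, all optimal actions are kept. Every policy using only kept actions has $J^*-J(\pi)\le1/\Lambda$.*

### 4.2 Batches with a reusable envelope

Fix $\Gamma\in[2,\sqrt K]$, and define

$$
q=\lceil\log_2\log_\Gamma K\rceil,\qquad n_i=\min\bigl\{K,(\Gamma K)^{1-2^{-i-1}}\bigr\}\quad(0\le i\le q).
$$

Then $n_0=\sqrt{\Gamma K}$, $n_q=K$ and $n_{i-1}\le n_i\le\sqrt{\Gamma Kn_{i-1}}$. For $i\ge1$, put $\varepsilon_i=C_*H\sqrt{DL/n_{i-1}}$. The absolute constant $C_*$ is fixed in Appendix B.

**Algorithm 1.** Stop as soon as $K$ episodes have been played.

1. Run $\mathrm{Explore}(\Lambda^5)$. From now on, allow only the actions satisfying (8).
2. Run $\mathrm{Explore}(\Lambda n_0)$. Keep its kernel $M$ and envelope $W$. Let $Z$ be the set of allowed cells with $W(h,s)>0$.
3. For $i=1,\dots,q$, run the following batch.
   - Let $\widehat P$ equal the current $\widetilde P$ on the support of $M$, and zero elsewhere.
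   - Find the policy $\sigma_i$ whose $\widehat P$-occupancy $x$ maximizes
     $$F_i(x)=\frac D{\varepsilon_i}\langle x,\widehat r\rangle+\sum_{z\in Z}\ln x(z).$$
   - Sweep $\sigma_i$ with kernel $M$ and length $n_i$. List all allowed actions at every row, in increasing order for odd $i$ and decreasing order for even $i$.

The kernels $\widehat P$ and $M$ have the same support. All occupancies therefore vanish outside $Z$, and the uniform policy has positive occupancy on $Z$. Hence the maximizer exists.

**Proposition 4.2 (Batch guarantee).** *If $n_0\ge S^2DL$, then on $\mathcal E$ every batch satisfies $\langle d^{\sigma_i}_M,\Delta\rangle\le6e\,\varepsilon_i$.*

Appendix B proves Lemma 4.1 and Proposition 4.2.

**Theorem 4.3 (Regret and switching cost).** *Under Assumption 2.1, Algorithm 1 always satisfies*

$$
N_{\rm loc}\le HS(A-1)\,q+C\bigl(HSA+\ell H^{1+1/\ell}S\bigr)
$$

*and makes $O(HSAq+\ell HS)$ global switches. With probability at least $1-\delta$, its regret is at most*

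$$
Cq\sqrt{\Gamma H^3SAKL}+CH^2\Lambda^5.
$$

*The choice $\Gamma=2$ gives $q=\lceil\log_2\log_2K\rceil$.*

*Proof.* Each batch makes at most $HS(A-1)$ changes. Because the order alternates, the last policy of one sweep is the first policy of the next. Passing from one step of the algorithm to the next costs at most $HS$. Proposition 3.4 now gives both switching bounds.

If $n_0<S^2DL$, then $K\le n_0^2\le\Lambda^2$, and the regret bound is trivial. Otherwise assume $\mathcal E$. Step 1 has regret at most $H^2(\Lambda^5+D)$. By Lemma 4.1, Step 2 has regret at most $H(\Lambda n_0+D)/\Lambda\le2Hn_0$.

For batch $i$, apply (7) to every deployed policy and sum using Lemma 3.2. By Proposition 4.2, the batch has regret at most

$$
n_i\bigl(6e^2\varepsilon_i+H/n_0\bigr)+DH\le CH\sqrt{\Gamma DLK}+DH.
$$

Sum over the $q$ batches and use $qD\le\Lambda$. ∎

### 4.3 Computation

Apart from maximizing $F_i$, the algorithm uses only Bellman solves, linear algebra and sorting. It suffices to maximize the concave function $F_i$ over the flow polytope to additive error $1/10$.

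Indeed, let $x$ be the maximizer, let $x'$ be feasible, and put $y_z=x'(z)/x(z)$. First-order optimality gives

$$F_i(x)-F_i(x')\ge\sum_{z\in Z}(y_z-1-\ln y_z).$$

Error $1/10$ therefore forces $x/2\le x'\le2x$. Deploying $x'$ at most doubles the bound in Proposition 4.2 and the constant $C_0$ in its proof. Hence Theorem 4.3 holds for a polynomial-time implementation.

## 5 Tightness of the leading term

The lower bound applies to all learners that deploy deterministic policies, including learners that choose those policies at random.

**Proposition 5.1 (Every row must be swept repeatedly).** *Suppose a learner has expected regret at most $R$ on every MDP, where $R\ge\sqrt K$. Let $\kappa\in(0,1/2)$ and $B=10SR/\kappa^2$. On some MDP,*

$$
\mathbb E N_{\rm loc}\ge(1-2\kappa)\,HS(A-1)\,w,\qquad w=\Bigl\lfloor\log_2\frac{\ln K}{\ln(B^2/K)}\Bigr\rfloor.
$$

*Proof.* We may assume $w\ge1$. In the null MDP, the initial state and all transitions are uniform, and all rewards are Bernoulli$(1/2)$.

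Fix a cell $z=(h,s,a)$ and times $1\le t<t'\le K$. Let $U$ be the event that none of $\pi_{t+1},\dots,\pi_{t'}$ assigns $a$ to $(h,s)$. In the alternative MDP, raise the mean reward of $z$ by $\gamma=\kappa/(4\sqrt t)$. There the regret on $U$ is at least $(t'-t)\gamma/S$, so

$$\Pr\nolimits_{\rm alt}(U)\le\frac{SR}{\gamma(t'-t)}.$$

Until the learner first assigns $a$ to this row after time $t$, it has seen at most $t$ rewards of $z$. Thus $U$ is determined by the first $t$ rewards of $z$ and by randomness common to both MDPs. Each such reward contributes relative entropy at most $4\gamma^2$. Pinsker's inequality gives

$$
\Pr\nolimits_{\rm null}(U)\le\gamma\sqrt{2t}+\frac{SR}{\gamma(t'-t)}\le\kappa
\qquad\text{if }t'-t\ge8SR\sqrt t/\kappa^2.
$$

Set $t_0=1$ and $t_{i+1}=t_i+\lceil8SR\sqrt{t_i}/\kappa^2\rceil$. While $t_i\le K\le R^2$, we have $t_{i+1}\le B\sqrt{t_i}$. For $i\le w$, we also have $B^2/K\le K^{2^{-i}}\le(B^2)^{2^{-i}}$. Induction gives $t_i\le(B^2)^{1-2^{-i}}\le K$ for all $i\le w$.

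On the null MDP, each row therefore takes at least $(1-\kappa)A$ distinct actions, in expectation, during each of the $w$ windows $(t_{i-1},t_i]$. Its expected number of changes inside a window is at least $(1-\kappa)A-1\ge(1-2\kappa)(A-1)$. Sum over rows and windows. ∎

Let $N^*(R)$ be the infimum of the worst-case expected local switching cost over learners with expected regret at most $R$ on every MDP.

**Corollary 5.2 (Optimal local switching cost).**

*(a) Fix $H,S,A$ and let $K\to\infty$. If $\sqrt{H^3SAK}\ln K\le R\le\sqrt K(\ln K)^{O(1)}$, then*

$$N^*(R)=(1+o(1))\,HS(A-1)\log_2\log_2K.$$

*(b) There is an absolute constant $C'$ such that, whenever $(DS^\ell\ln K)^{C'}\le\Gamma\le\sqrt K$,*

$$
-C\,HSA\le N^*(\sqrt{\Gamma K})-HS(A-1)\log_2\log_\Gamma K\le C\bigl(HSA+\ell H^{1+1/\ell}S\bigr).
$$

*Proof.* For the upper bounds, use Theorem 4.3 with $\delta=1/K$, so that failure adds at most $H$ to the expected regret. For (a), take $\Gamma=2$ and $\ell=1$. For (b), use $\sqrt\Gamma$ in place of $\Gamma$. This adds one batch, and the expected regret is at most $\sqrt{\Gamma K}$ when $C'$ is large enough.

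For the lower bounds, take $\kappa=1/\ln K$, so that $\kappa w=O(1)$. In (a), $\ln(B^2/K)=O(\ln\ln K)$. In (b), $B^2/K\le\Gamma^2$, so $w\ge\log_2\log_\Gamma K-2$. ∎

## 6 Conclusion

Near-minimax learning requires every row to pass through its actions about $\log_2\log_2K$ times in the worst case, and that many passes suffice. One learned envelope determines when each row should switch in every batch. Exchange rounding makes the envelope cheap to learn.

**Scope and extensions.** For fixed $\ell$, the additive switching term matches the $\Omega(HSA)$ bound of [2] when $A\ge H^{1/\ell}$. Taking $\ell$ of order $\log H$ reduces it to $O(HS(A+\log H))$, with quasi-polynomial start-up regret. We have not shown that $O(HSA)$ is attainable for all $A$ with polynomial start-up regret. The start-up term $H^2\Lambda^5$ is large and has not been optimized.

## References

1. Z. Peng. Bellman-certified rounding for sparse policy deployment in MDPs. arXiv preprint, October 2026.
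2. Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. *NeurIPS*, 2019.
3. Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
4. D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
5. Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
6. M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
7. O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
8. N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
9. D. Simchi-Levi and Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*, 2019.
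10. Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
11. E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research* 37, 2012.
12. K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research* 37, 1989.
13. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms* 1, 1980.
14. D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47, 2022.
15. O. Levy, A. Cohen, A. Cassel and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*, 2023.

## A Proof of Proposition 3.4

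**Switching cost.** The lists in round $h$ have excess at most $\ell S+SA$. This bounds the changes within its sweep and gives the bound on global switches.

Between rounds $h-1$ and $h$, three kinds of rows can change:

- at most $\ell S$ randomized rows in the retained blocks;
- the rows of the new block, which contains stage $h-1$;
- the $S$ rows of stage $h$.

If the lowest nonzero digit of $h-1$ is in position $j$, the new block has length less than $b^{j+1}$. This happens at most $H/b^j$ times. The new blocks therefore have total length at most $\ell bH$. Since $b\le2H^{1/\ell}$, the total cost is $O(HSA+\ell H^{1+1/\ell}S)$.

**Coverage.** We claim that the flow leaving the first $j$ blocks is componentwise at least $S^{-j}$ times the $M$-flow of any policy $\pi$ at that stage. This holds for $j=0$. If it holds for $j$, following $\pi$ through the next block would preserve the inequality. The policy from Lemma 3.3 loses at most a further factor $S$, which proves the claim.

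The mixture of round $h$ thus has occupancy at least $W(h,s)/(AS^\ell)$ at every allowed cell $z=(h,s,a)$. On $\mathcal E$ we have $M\le P$. By (5), when stage $h$ is frozen and at all later times,

$$
m(z)+L\ge\frac{nW(h,s)}{2AS^\ell}. \tag{9}
$$

**Missing mass.** Let $u(z)$ be the total $P$-probability of the transitions from $z$ outside the support of $M$, with $u=0$ at stage $H$. Lemma 3.1 and (9), both applied at freezing time, give

$$W(h,s)\,u(z)\le8AS^{\ell+1}\theta/n$$

for every allowed cell. Let $P^\circ$ be $P$ restricted to the support of $M$. By Lemma 3.1 and (1),

$$d^\pi_M\le d^\pi_{P^\circ}\le e\,d^\pi_M.$$

Decompose by the first transition outside the support. The probability that one occurs is

$$
\langle d^\pi_{P^\circ},u\rangle\le8eDAS^{\ell+1}\theta/n\le\Lambda/n. \tag{10}
$$

**Consequences.** We obtain $d^\pi_P(z)\le e\,d^\pi_M(z)+\Lambda/n$. Together with (9), this gives (6).

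For (7), split $\langle d^\pi_P,\Delta\rangle$ at the first transition outside the support. The part before it equals $\langle d^\pi_{P^\circ},\Delta\rangle\le e\langle d^\pi_M,\Delta\rangle$. Conditional on that transition, the expected remaining sum of gaps is $V^*-V^\pi\le H$ at the row reached. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $\beta(z)=|\widehat r(z)-r(z)|+H\|\widetilde P(\cdot\mid z)-P(\cdot\mid z)\|_1$. Then

$$\beta(z)\le5HS\sqrt{L/(m(z)+L)}.$$

For $m\ge L$ this follows from (E1) and (E2). For $m<L$ it follows from $\beta\le3H$. Using $d^\pi_P(z)\le\sqrt{d^\pi_P(z)}$ and (6) with $n=\Lambda^5$, every policy satisfies

$$\langle d^\pi_P,\beta\rangle\le5DHS\sqrt{2\Lambda L/n}=\varepsilon_0.$$

Fix $z=(h,s,a)$. Subtract the Bellman equations of the two models for a fixed policy. The difference of its action values at $z$ is at most its expected sum of $\beta$ from $z$ onward, under $P$. Hence $|\widetilde Q(z)-Q^*(z)|$ is at most the largest such expectation over continuation policies.

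Precede a maximizing continuation by action $a$ at $(h,s)$ and by a policy attaining $W(h,s)$ on the earlier stages. Since $M\le P$, the combined policy reaches $z$ with probability at least $W(h,s)$. Therefore

$$W(h,s)\,|\widetilde Q(z)-Q^*(z)|\le\varepsilon_0.$$

It follows that optimal actions satisfy (8), and that every kept action has $W(h,s)\Delta(z)\le4\varepsilon_0$. By (7), a policy using kept actions has

$$J^*-J(\pi)\le4eHS\varepsilon_0+H/\Lambda^4\le1/\Lambda.$$

The last step uses $20e\sqrt{2L}\,DH^2S^2\le\Lambda/2$ and $H\le\Lambda^3/2$. ∎

### B.2 Proof of Proposition 4.2

All policies below use only kept actions. By Lemma 4.1, they include a policy $\pi^*$ that takes an optimal action at every row. Put $g(\pi)=\langle d^\pi_M,\Delta\rangle$.

**Comparison of kernels.** Every transition in the support of $M$ has count at least $\theta$ at all later times. Lemma 3.1 gives $M\le(1+1/H)\widehat P$ and $\widehat P\le(1+1/H)^2M$. By (1), in every batch,

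$$
e^{-1}d^\pi_M\le d^\pi_{\widehat P}\le e^2d^\pi_M. \tag{11}
$$

**Estimation error.** Put $\xi=\widehat r-r+(\widehat P-P)V^*$. We claim that

$$
|\xi(z)|\le C\sqrt{\frac{(1+v(z))L}{m(z)+L}}+\frac{CHSL}{m(z)+L}+2Hu(z).
$$

For $m<L$ this follows from $|\xi|\le H$. For $m\ge L$, (E2) bounds the error of the untruncated estimates. By (E1), each count is at most $2mp+2L$. Truncation therefore removes empirical mass at most $2u(z)+2SL/m$, which proves the claim.

Using the counts at the start of batch $i$, define

$$\chi_i(\pi)=\sum_z\frac{L\,d^\pi_M(z)}{m(z)+L}.$$

Cauchy–Schwarz, together with (3), (10), (11) and $d^\pi_M\le d^\pi_{P^\circ}\le d^\pi_P$, gives

$$
\langle d^\pi_{\widehat P},|\xi|\rangle\le C\Bigl(H\sqrt{\chi_i(\pi)}+HS\chi_i(\pi)+H/n_0\Bigr). \tag{12}
$$

**Invariant.** With $C_0=6e^5$, we prove by induction that

$$
\chi_i(\pi)\le C_0\frac{DL}{n_{i-1}}\Bigl(1+\frac{g(\pi)}{\varepsilon_i}\Bigr)\quad\text{for every }\pi. \tag{13}
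$$

For $i=1$, (6) with $n=\Lambda n_0$ gives $\chi_1(\pi)\le2DL/n_0$.

Assume (13) for $i$, and put $\eta=\sqrt{DL/n_{i-1}}$. The hypothesis $n_0\ge S^2DL$ gives $S\eta\le1$. Also $1/n_0\le K^{-1/2}\le\eta$. Substituting (13) into (12) yields

$$\langle d^\pi_{\widehat P},|\xi|\rangle\le C_1H\eta\bigl(1+g(\pi)/\varepsilon_i\bigr),$$

where $C_1$ is absolute and does not depend on $C_*$. Choose $C_*=2eC_1$. The right side then equals $(\varepsilon_i+g(\pi))/(2e)$.

Write $G(\pi)=\langle d^\pi_{\widehat P},\Delta\rangle$ and $\widehat J(\pi)=\langle d^\pi_{\widehat P},\widehat r\rangle$. By (11), $g/e\le G\le e^2g$. Identity (2) now gives

$$
\tfrac12G(\pi)-\varepsilon_i\le J^*-\widehat J(\pi)\le\tfrac32G(\pi)+\varepsilon_i. \tag{14}
$$

**Return of the mixture.** First-order optimality of $x=d^{\sigma_i}_{\widehat P}$, with $|Z|\le D$, gives

$$
0\le\sum_{z\in Z}\frac{d^\pi_{\widehat P}(z)}{x(z)}\le D+\frac D{\varepsilon_i}\bigl(\widehat J(\sigma_i)-\widehat J(\pi)\bigr)\quad\text{for every }\pi. \tag{15}
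$$

Take $\pi=\pi^*$. Since $G(\pi^*)=0$, (14) and (15) give $\widehat J(\sigma_i)\ge J^*-2\varepsilon_i$. The left inequality of (14) then gives $G(\sigma_i)\le6\varepsilon_i$. Thus $g(\sigma_i)\le6e\varepsilon_i$, which is the assertion for batch $i$.

**Next batch.** By (14), $\widehat J(\sigma_i)-\widehat J(\pi)\le2\varepsilon_i+\frac32G(\pi)$. The sum in (15) is therefore at most $3D(1+G(\pi)/\varepsilon_i)$. If the sweep is completed, (5) and (11) give

$$
\chi_{i+1}(\pi)\le\frac{2L}{n_i}\sum_{z\in Z}\frac{d^\pi_M(z)}{d^{\sigma_i}_M(z)}
\le\frac{2e^3L}{n_i}\sum_{z\in Z}\frac{d^\pi_{\widehat P}(z)}{x(z)}
\le6e^5\frac{DL}{n_i}\Bigl(1+\frac{g(\pi)}{\varepsilon_i}\Bigr).
$$

Since $\varepsilon_{i+1}\le\varepsilon_i$, this proves (13) for $i+1$. ∎
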